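# On Convergence Factors and Oscillations in Heterogeneous Opinion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the heterogeneous Hegselmann–Krause model, in which each of $n$ agents averages the real opinions lying within its own confidence bound. We ask which rates of convergence are possible while the interconnection topology is constant. The answer is very different for oscillating and for monotone motion. Every eigenvalue of every adjacency matrix of the model lies in the disc $|\lambda-1/9|\le 8/9$, whatever the number of agents and their bounds. Hence a mode of period $P$ loses a factor $e$ within $P^2$ steps. Moreover, after $t>2\ln n$ steps of constant topology, no opinion moves by more than $40/\sqrt{t-2\ln n}$ times the initial distance to the final value. The exponent $1/2$ is optimal. Monotone convergence, in contrast, can be superexponentially slow: under eventually constant topology, the largest relaxation time of a leader group in a society of $n\ge4$ agents lies between $(n-3)!!$ and $11\,(n-3)!!$.

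## I. Introduction

Agents who average their neighbors' opinions may "continually hop between opposite sides of their limiting locations" [7]. They may also creep toward those locations from one side. This paper asks how long each kind of motion can persist in a society whose network has stopped changing.

In the model of Hegselmann and Krause (HK) [8], each agent repeatedly adopts the mean of the opinions close to its own. In the heterogeneous (htHK) model, studied by Lorenz [9], the confidence bound depends on the agent, so the network is directed. Mirtabatabaei and Bullo [11], [12] analyzed its evolution under constant topology. They introduced the per-step convergence factor of an agent and the leader of a group of agents, and stated that the factor tends to the spectral radius of the leader. Hegarty, Ognissanti and Wedin [7] recently showed that this can fail: in their six-agent example, the topology is constant and the factor equals $-1/6$. They also showed that the topology need not become constant, and Etesami and Touri [5] then found a periodic trajectory. These examples leave open which factors, and more generally which eigenvalues, the model admits.

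To our knowledge, the available bounds that cover all htHK systems ignore the geometry of the model. Every self-weight is at least $1/n$. This places the spectrum in the Gershgorin disc $|\lambda-1/n|\le1-1/n$, and bounds the difference between consecutive powers of the adjacency matrix by $O(\sqrt{n/t})$. Both estimates become void as $n$ grows. The closest improvement we know of concerns undirected graphs, where Aharoni, Alon and Berger [1] bound the largest Laplacian eigenvalue in the absence of large induced stars. As for slow convergence, equal-neighbor averaging has worst-case relaxation time of order $n^3$ on undirected graphs [13], while random walks on general digraphs exhibit factorial behavior [2]. These results do not say what is possible for a digraph that an htHK trajectory can sustain forever.

Our contributions are the following.

1. We confine the eigenvalues of each strongly connected component, divided by its spectral radius, to a fixed disc touching the unit circle only at $1$. The order of contact is optimal. Consequently, under eventually constant topology, no per-step convergence factor tends to a limit below $-0.678$.
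2. We prove that under constant topology all agents slow down at the rate $t^{-1/2}$, with an absolute constant, after a delay of $2\ln n$ steps. This rate is optimal.
3. We determine, within a factor $11$, the largest relaxation time of a leader under eventually constant topology.

One family of stable equilibria shows sharpness in all three cases.

The first proof adapts the covering and level-set argument used for maximal functions, in particular by Grafakos and Montgomery-Smith [6]. The second combines a new estimate on two-step paths with the overlap idea behind the zero–two law [14] and with Bernoulli part extraction [10].

Section II recalls the model and gives two structural lemmas. Section III states and discusses the results, and Section IV concludes. All deferred proofs are in the Appendix.

## II. Heterogeneous HK Model

We use the terminology of [11]. Fix confidence bounds $r_1,\dots,r_n>0$. For an opinion vector $y\in\mathbb R^n$, the *proximity digraph* $G_r(y)$ gives agent $i$ the neighbors
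$$\mathcal N_i=\{j:|y_i-y_j|\le r_i\},\qquad d_i=|\mathcal N_i|.$$
The *adjacency matrix* $A=A(y)$ has entries $a_{ij}=1/d_i$ for $j\in\mathcal N_i$ and $a_{ij}=0$ otherwise. The htHK system is
$$x(t+1)=A(x(t))\,x(t).$$

Our bounds on oscillation use only one geometric fact, the finite form of the classical Besicovitch covering property.

**Lemma II.1 (Covering).** *Let $\beta=2$. Every set $E$ of agents has a subset $E'$ such that the sets $\mathcal N_i$, $i\in E'$, cover $E$, and no agent belongs to more than $\beta$ of them.*

### A. Agents Classification

A strongly connected component (SCC) of $G_r(y)$ with no outgoing edge is *closed-minded* if it is complete, and *moderate-minded* otherwise. All other SCCs are *open-minded*.

For an SCC $S$, let $A_S$ be the corresponding principal submatrix of $A$, and let $\rho_S\in(0,1]$ be its spectral radius. If $S$ is open-minded, then $\rho_S<1$, and we call $1/(1-\rho_S)$ its *relaxation time*. A *leader* of an open-minded SCC $S$ is an SCC of largest spectral radius among the open-minded SCCs reachable from $S$, including $S$ itself.

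### B. Final Value at Constant Topology

Since $A(y)$ is stochastic with positive diagonal, the *final value at constant topology* $\operatorname{fvct}(y)=\lim_{t\to\infty}A(y)^ty$ exists. Put $\Delta(y)=y-\operatorname{fvct}(y)$. Under constant topology, the *per-step convergence factor* of agent $i$ is
$$k_i(t)=\Delta_i(x(t+1))/\Delta_i(x(t)),$$
whenever the denominator is nonzero.

An equilibrium $z=A(z)z$ is called *strict* if $|z_i-z_j|\ne r_i$ for all $i,j$. The digraph is constant near a strict equilibrium, and $A(z)$ does not increase the norm $\|\cdot\|_\infty$. Hence every sufficiently small vector $v$ gives a trajectory
$$x(t)=z+A(z)^tv\tag{1}$$
with constant topology for all time (compare [12, Theorem 4.4]). In particular, strict equilibria are Lyapunov stable.

**Lemma II.2 (Limit classes).** *Suppose that the topology of a trajectory is eventually constant. Divide the agents into* classes *of equal limiting opinion, ordered by that opinion. In the final digraph:*

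1. *each class is a complete subgraph;*
2. *an agent with a neighbor outside its class has neighbors in both a lower and a higher class;*
3. *the closed-minded components are the classes without outgoing edges, and there is no moderate-minded component.*

The absence of moderate-minded components was observed in [11].

## III. Rates of Convergence of htHK Systems

### A. Damping of Oscillations

**Theorem III.1 (Universal spectral disc).** *Consider any $n$, $r$ and $y$. Let $\mu$ be an eigenvalue of $A_S$ for an SCC $S$ of $G_r(y)$, and put $\lambda=\mu/\rho_S$. Then:*

1. *$|\lambda-1/9|\le8/9$ or, equivalently,*
$$|1-\lambda|^2\le8\,(1-|\lambda|^2);\tag{2}$$
2. *$\operatorname{Re}\lambda>-0.678$;*
3. *if $\mu$ has argument $\pm2\pi/P$ for a real number $P\ge2$, then $|\mu|\le\rho_S\,e^{-1/P^2}$.*

The matrix $A(y)$ is block triangular with diagonal blocks $A_S$, and the disc is convex and contains $0$. So the disc contains the whole spectrum of $A(y)$. It is the Gershgorin disc that we would obtain if every agent put weight $1/9$ on its own opinion, although the true self-weights may be as small as $1/n$. Part 3 says that an oscillation fades at a rate depending only on its period, even when it is measured against the dominant mode of its own SCC.

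**Corollary III.2 (Limits of per-step convergence factors).** *Suppose that the topology of a trajectory is eventually constant. Let $i$ belong to an open-minded SCC whose leader has spectral radius $\rho$. If $k_i(t)$ is defined for all large $t$ and tends to a real number $k$, then*
$$-0.678\,\rho<k\le\rho.$$

**Example III.1.** Let $z_i=i$, with $r_1=r_n=1/2$ and all other bounds equal to $3/2$. This is a strict equilibrium. Its open-minded SCC has the eigenvalues $\frac13\big(1+2\cos\frac{\pi j}{n-1}\big)$ for $1\le j\le n-2$. By (1), each nonzero one is the constant per-step convergence factor of some agent on some trajectory. As $n$ varies, these factors are dense in $[-1/3,1]$.

The next result shows that the disc cannot be replaced by a closed convex region with a corner at $1$, and that the power $P^2$ in Theorem III.1 cannot be lowered.

**Proposition III.3 (Sharpness of the contact).** *Every point of the circle $|\lambda-1/2|=1/2$ is a limit of numbers $\mu/\rho_S$, where $S$ is an open-minded SCC at a strict equilibrium and $\mu$ is an eigenvalue of $A_S$.*

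This circle bounds the spectrum of the Cesàro operator [4], which the equilibria of Example III.2 below resemble.

### B. Slowing Down under Constant Topology

Adjacency matrices can be far from normal, so their eigenvalues alone do not control a trajectory over a finite time. The following estimate does.

**Theorem III.4 (Universal speed bound).**

1. *For every $n$, $r$, $y$ and every integer $t>2\ln n$,*
$$\|A(y)^{t+1}-A(y)^t\|_\infty\le\frac{40}{\sqrt{t-2\ln n}}.\tag{3}$$
*Consequently, if $G_r(x(s))$ is the same for all $\tau\le s\le\tau+t$, then*
$$\|x(\tau+t+1)-x(\tau+t)\|_\infty\le\frac{40\,\|\Delta(x(\tau))\|_\infty}{\sqrt{t-2\ln n}}.$$
2. *There is $c>0$ such that, for every sufficiently large $t$, some system with $2\ln n\le t/2$ has a trajectory with constant topology and*
$$\|x(t+1)-x(t)\|_\infty\ge c\,\|\Delta(x(0))\|_\infty/\sqrt t>0.$$

Part 1 makes no assumption on what happens after time $\tau+t$, so it also applies to trajectories that do not converge.

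*Remark 1 (A delay is necessary).* For $0\le k\le t+1$, place $(2t+2)^k$ agents at $-2^{-k}$ with bound $2^{-k-1}$. Each cluster listens only to itself and to the next one. The Markov chain with matrix $A$, started in the first cluster, cannot be in the last cluster at time $t$. It is there at time $t+1$ with probability at least $1/2$. Thus $\|A^{t+1}-A^t\|_\infty\ge1$, while $\ln n=O(t\ln t)$. Any estimate of the form (3) therefore needs a delay of order at least $\ln n/\ln\ln n$.

*Remark 2 (Vector opinions).* For opinions in a normed space of dimension $D$, Lemma II.1 holds with $\beta=3^D$. The Appendix proves (2) with $2+e\beta$ in place of $8$, and (3) with $\sqrt{768\beta}$ in place of $40$. Some dependence on $D$ is necessary. Take $w$ agents at the origin of Euclidean $\mathbb R^{w^2}$ and one at each standard basis vector, all with bound $1.2$. Their adjacency matrix has the eigenvalue $-(w-1)/(w+1)$.

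### C. The Slowest Leader

It remains to ask how close to $1$ the upper limit $\rho$ in Corollary III.2 can be. We write $s!!=s(s-2)(s-4)\cdots$ for the product of the positive terms, with $0!!=1$.

**Theorem III.5 (Largest relaxation time).** *Let $n\ge4$.*

1. *If the topology of an $n$-agent trajectory is eventually constant, then every open-minded SCC $S$ of the final digraph satisfies*
$$\frac1{1-\rho_S}\le11\,(n-3)!!.$$
2. *Some $n$-agent system has a strict equilibrium with a single open-minded SCC $S$, and*
$$\frac1{1-\rho_S}\ge(n-3)!!.$$

In part 2, let $v$ in (1) be a small positive eigenvector of $A_S$, extended by zero. Then all open-minded agents converge monotonically with per-step factor exactly $\rho_S$. Forty agents can thus have a relaxation time above $10^{21}$. In contrast, the homogeneous model on the line reaches its limit exactly within $O(n^3)$ steps [3].

The lower bounds in Proposition III.3 and Theorems III.4 and III.5 all come from the following construction.

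**Example III.2 (Nested equilibria).** Choose integers $m\ge2$, $w_0\ge0$ and $w_1,\dots,w_m\ge1$. Put $W_k=w_0+2(w_1+\dots+w_k)$, and assume $w_{k+1}<W_k$ for $1\le k<m$. Define
$$\ell_1=1,\qquad\ell_{k+1}=(1+W_k/w_{k+1})\,\ell_k>2\ell_k.$$
*Level* $0$ consists of $w_0$ agents at $0$. Level $k\ge1$ consists of $w_k$ agents at each of $\pm\ell_k$. The bounds are as follows.

- Level $m$ has bound $\ell_m/2$, and forms two closed-minded components.
- Level $k$, for $1\le k<m$, has bound $\ell_{k+1}$. An agent at $\pm\ell_k$ listens exactly to levels $0,\dots,k$ and to the agents of level $k+1$ on its own side. Their mean opinion is $\pm w_{k+1}\ell_{k+1}/(W_k+w_{k+1})=\pm\ell_k$.
- Level $0$ is either *narrow*, with bound $2$, or *wide*, with bound $2\ell_m$. It listens to levels $0$ and $1$ in the first case and to everybody in the second. The mean is $0$ in both cases.

This is a strict equilibrium, and the levels below $m$ form one open-minded SCC. Unit weights and a narrow center give the slowest leaders, up to a constant factor. Geometric weights and a wide center give persistent oscillations.

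## IV. Conclusion

Under constant topology, the htHK model damps oscillations of a given period at a rate independent of the population. Its monotone modes can have relaxation times of order $(n-3)!!$, and no larger. We have shown that the orders of these estimates are optimal, apart from a possible factor $\ln\ln n$ in the delay, but we have not found the best constants. In particular, the infimum of the limiting per-step convergence factors lies in $[-0.678,-1/3]$, and its exact value remains open.

## References

[1] R. Aharoni, N. Alon, and E. Berger. Eigenvalues of $K_{1,k}$-free graphs and the connectivity of their independence complexes. *J. Graph Theory*, 83, 2016.

[2] S. Aksoy, F. Chung, and X. Peng. Extreme values of the stationary distribution of random walks on directed graphs. *Adv. Appl. Math.*, 81, 2016.

[3] A. Bhattacharyya, M. Braverman, B. Chazelle, and H. L. Nguyen. On the convergence of the Hegselmann–Krause system. *Proc. ITCS*, 2013.

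[4] A. Brown, P. R. Halmos, and A. L. Shields. Cesàro operators. *Acta Sci. Math. (Szeged)*, 26, 1965.

[5] S. R. Etesami and B. Touri. Heterogeneous Hegselmann–Krause dynamics need not converge. arXiv:2610.20783, 2026.

[6] L. Grafakos and S. Montgomery-Smith. Best constants for uncentred maximal functions. *Bull. London Math. Soc.*, 29, 1997.

[7] P. Hegarty, D. Ognissanti, and E. Wedin. Non-freezing of the proximity digraph and non-pseudostable convergence in heterogeneous Hegselmann–Krause models: Counterexamples to conjectures and results of Mirtabatabaei and Bullo. arXiv:2610.03229, 2026.

[8] R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models, analysis, and simulation. *J. Artif. Soc. Soc. Simul.*, 5(3), 2002.

[9] J. Lorenz. Heterogeneous bounds of confidence: Meet, discuss and find consensus! *Complexity*, 15(4), 2010.

[10] D. R. McDonald. On local limit theorem for integer-valued random variables. *Theory Probab. Appl.*, 24, 1979.

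[11] A. Mirtabatabaei and F. Bullo. On opinion dynamics in heterogeneous networks. arXiv:1010.2186, 2010.

[12] A. Mirtabatabaei and F. Bullo. Opinion dynamics in heterogeneous networks: Convergence conjectures and theorems. *SIAM J. Control Optim.*, 50(5), 2012. Numbering as in arXiv:1103.2829.

[13] A. Olshevsky and J. N. Tsitsiklis. Convergence speed in distributed consensus and averaging. *SIAM J. Control Optim.*, 48(1), 2009.

[14] D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist.*, 41, 1970.

## Appendix

We write $a_+=\max\{a,0\}$ and denote the imaginary unit by $\mathrm i$.

### Proof of Lemma II.1

Repeatedly select an agent with the largest bound among the agents of $E$ not yet covered. Any two selected agents $i,i'$ then satisfy $|y_i-y_{i'}|>\max\{r_i,r_{i'}\}$. Suppose that three selected agents have a common neighbor $j$. Two of them lie weakly on the same side of $y_j$, so their distance is at most the larger of their bounds. This is a contradiction.

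For Remark 2, select in the same way, and let $j$ be a common neighbor of two selected agents $i,i'$. The vectors $a=y_i-y_j$ and $b=y_{i'}-y_j$ satisfy $\|a-b\|>\max\{\|a\|,\|b\|\}$, so both are nonzero. If $\|a\|\ge\|b\|$, then
$$\Big\|\tfrac{\|b\|}{\|a\|}a-b\Big\|\ge\|a-b\|-\|a\|+\|b\|>\|b\|.$$
The corresponding unit vectors are therefore more than $1$ apart. Comparing volumes of balls of radii $1/2$ and $3/2$ shows that there are at most $3^D$ of them. ∎

### Proof of Lemma II.2

The distance between two agents of one class tends to zero, and all bounds are positive. This gives part 1. If $A$ is the final adjacency matrix, the limit $z$ satisfies $Az=z$, which gives part 2.

By part 1, a class without outgoing edges is closed-minded. Conversely, an SCC without outgoing edges is a union of classes. By part 2, its lowest class has no outgoing edge, so that class is the whole SCC. ∎

### Proof of Theorem III.1

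*Step 1: reduction to weighted means.* By the Perron–Frobenius theorem, there is $h>0$ with $A_Sh=\rho_Sh$. Write an eigenvector for $\mu$ as $(h_jg_j)_{j\in S}$. Dividing the two eigenvalue equations gives
$$\frac{\sum_{j\in\mathcal N_i\cap S}h_jg_j}{\sum_{j\in\mathcal N_i\cap S}h_j}=\lambda g_i\qquad(i\in S).$$
Fix an angle $\phi$, and put $f_j=\operatorname{Re}(e^{\mathrm i\phi}g_j)$ and $\hat f_j=\operatorname{Re}(e^{\mathrm i\phi}\lambda g_j)$. Then $\hat f_i$ is the $h$-weighted mean of $f$ over $\mathcal N_i\cap S$.

*Step 2: level sets.* For $s>0$, apply Lemma II.1 to $E=\{i\in S:\hat f_i>s\}$. Let $c_j$ be the number of $i\in E'$ with $j\in\mathcal N_i$. Then $0\le c_j\le\beta$, and $c_j\ge1$ on $E$. Hence
$$\begin{aligned}0&\le\sum_{i\in E'}\sum_{j\in\mathcal N_i\cap S}h_j(f_j-s)=\sum_{j\in S}c_jh_j(f_j-s)\\&\le\beta\sum_{j\in S}h_j(f_j-s)_++\sum_{j\in E}h_j(f_j-s).\end{aligned}$$
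The last inequality holds term by term, whichever sign $f_j-s$ has. For $p>1$, multiply by $p(p-1)s^{p-2}$ and integrate over $s>0$ to obtain
$$\sum_{j\in S}h_j\Big[(p-1)(\hat f_j)_+^p-p\,f_j(\hat f_j)_+^{p-1}\Big]\le\beta\sum_{j\in S}h_j(f_j)_+^p.\tag{4}$$

*Step 3: averaging over the angle.* The case $\lambda=0$ is trivial, so let $\lambda=|\lambda|e^{\mathrm i\theta}\ne0$. Since the sine is odd,
$$\int_{-\pi}^{\pi}\cos(\psi-\theta)(\cos\psi)_+^{p-1}\,d\psi=\cos\theta\int_{-\pi}^{\pi}(\cos\psi)_+^p\,d\psi.$$
Integrate (4) over $\phi$, and cancel the positive factor $\sum_jh_j|g_j|^p\int(\cos\psi)_+^p\,d\psi$. This gives
$$(p-1)|\lambda|^p-p|\lambda|^{p-2}\operatorname{Re}\lambda\le\beta\qquad\text{for all }p>1.\tag{5}$$

*Step 4: choice of $p$.* If $|\lambda|=1$, letting $p\to\infty$ in (5) gives $\lambda=1$. Otherwise put $a=|\lambda|^2\in(0,1)$ and $p=2/(1-a)$. Then $|\lambda|^{p-2}=a^{a/(1-a)}\ge1/e$, so (5) gives $p(a-\operatorname{Re}\lambda)\le a+e\beta$. Therefore
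$$|1-\lambda|^2=(1-a)+2(a-\operatorname{Re}\lambda)\le(2+e\beta)(1-a).$$
Since $2+2e<8$, this proves part 1.

If $\kappa=-\operatorname{Re}\lambda>0$, then $|\lambda|\ge\kappa$, and (5) with $p=3$ gives $2\kappa^3+3\kappa^2\le2$. This forces $\kappa<0.678$, which is part 2.

For part 3, we have $|1-\lambda|^2\ge(1+|\lambda|)^2\sin^2(\pi/P)$. By (2),
$$\frac4{P^2}\le\sin^2\frac\pi P\le8\,\frac{1-|\lambda|}{1+|\lambda|}\le4\ln\frac1{|\lambda|}.\qquad∎$$

### Proof of Corollary III.2

Let $U$ be the set of open-minded agents reachable from $i$. By Lemma II.2, all other agents reachable from $i$ are closed-minded. Their entries of $\Delta$ vanish after one step of constant topology. So, for large $t$, the vector $\Delta_U(x(t))$ evolves by the principal submatrix $A_U$.

By the Cayley–Hamilton theorem, $\Delta_i(x(t))$ satisfies the linear recurrence given by the characteristic polynomial of $A_U$. Dividing this recurrence by $\Delta_i(x(t))$ and letting $t\to\infty$ shows that $k$ is an eigenvalue of $A_U$. It is therefore an eigenvalue of some $A_S$ with $\rho_S\le\rho$, and Theorem III.1 applies. ∎

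### Proof of Theorem III.4, part 1

We show that a typical path of the Markov chain with matrix $A$ has many steps that could equally well have taken two units of time. For $j\in\mathcal N_i$, put
$$R_{ij}=\frac{(A^2)_{ij}}{a_{ij}}=\sum_{l\in\mathcal N_i}a_{lj}.$$

*Step 1: few edges have small $R_{ij}$.* Fix $j$ and $\eta\ge0$, and apply Lemma II.1 to $E=\{i:j\in\mathcal N_i,\ R_{ij}\le\eta\}$. Every selected set $\mathcal N_i$ contains $j$, so $|E'|\le\beta$. Hence
$$\sum_{l\in E}a_{lj}\le\sum_{i\in E'}\sum_{l\in\mathcal N_i}a_{lj}\le\beta\eta.\tag{6}$$

Let $c=12\beta$ and $\varphi(R)=e^{-c\min\{1,R\}}(1+R)^{-2}$. Since $(1+R)^2\ge e^R$ on $[0,1]$,
$$\int_0^\infty\varphi\le\frac1{c+1}+\frac{e^{-c}}2\le\frac1c.$$
Integrating (6) against $-\varphi'(\eta)\,d\eta$ gives
$$\sum_{i:\,j\in\mathcal N_i}a_{ij}\varphi(R_{ij})\le\beta\int_0^\infty\varphi\le\frac1{12}.\tag{7}$$

*Step 2: an estimate along paths.* The norm in (3) is at most $2$, so we may assume $t\ge12$. Put $m=\lfloor t/2\rfloor$. Then $m\ln3\ge t/2>\ln n$.

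Fix an agent $i$, and let $X_0=i,X_1,\dots$ be the Markov chain with matrix $A$. Put
$$R_s=R_{X_{s-1}X_s},\qquad q_s=\min\{1,R_s\},\qquad V=q_1+\dots+q_m.$$
Let $\Phi$ have entries $a_{ij}\varphi(R_{ij})$ on edges and $0$ elsewhere. By (7), its column sums are at most $1/12$, so
$$\mathbb E\prod_{s=1}^m\varphi(R_s)=(\Phi^m\mathbf1)_i\le\mathbf1^T\Phi^m\mathbf1\le n\,12^{-m}.$$
Also $\sum_{j\in\mathcal N_l}a_{lj}(1+R_{lj})\le2$ for every $l$, so $\mathbb E\prod_{s=1}^m(1+R_s)\le2^m$. Since $e^{-4\beta q_s}=\varphi(R_s)^{1/3}(1+R_s)^{2/3}$, Hölder's inequality yields
$$\mathbb E\,e^{-4\beta V}\le(n\,3^{-m})^{1/3}.\tag{8}$$

*Step 3: a random clock.* Let $\sigma_1,\sigma_2,\dots$ be uniform on $\{1,2\}$, independent of each other and of $X$. Put $T_l=\sigma_1+\dots+\sigma_l$, with $T_0=0$, and $Y_l=X_{T_l}$. Call the passage from $Y_{l-1}$ to $Y_l$ the $l$th *leg*. Given $X$ and $\sigma$, mark each leg $l\le m$ independently with probability
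$$\frac{\min\{A_{jj'},(A^2)_{jj'}\}}{(A^{\sigma_l})_{jj'}},\qquad(j,j')=(Y_{l-1},Y_l).$$
Let $Z$ be the number of marked legs.

The joint law of the endpoints, durations and marks of the first $m$ legs is a product with one factor per leg. The factor of a marked leg is $\frac12\min\{A_{jj'},(A^2)_{jj'}\}$, which does not depend on its duration. Condition on $Y_0,\dots,Y_m$, on the marks, and on the durations of the unmarked legs. Then $T_m$ is a constant plus a binomial variable with parameters $Z$ and $1/2$. By unimodality, the $\ell^1$ distance between this law and its shift by $1$ is
$$2\binom Z{\lfloor Z/2\rfloor}2^{-Z}\le\frac2{\sqrt{Z+1}}.$$

Let $\|f\|_\infty\le1$. For $s\in\{t,t+1\}$, we have $(A^sf)_i=\mathbb E\,(A^{s-T_m}f)_{Y_m}$, and the integrand has modulus at most $1$. Hence
$$|(A^{t+1}f-A^tf)_i|\le2\,\mathbb E\frac1{\sqrt{Z+1}}\le2\Big(\mathbb E\frac1{Z+1}\Big)^{1/2}.\tag{9}$$

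*Step 4: many legs are marked.* Let $\mathcal T=\{T_0,T_1,\dots\}$. For $1\le s\le m$, let $B_s$ be the event that $s-1$ and $s$ both lie in $\mathcal T$. On $B_s$, the $s$th step of $X$ is one of the first $m$ legs, and it is marked with probability $q_s$.

Given $X$ and $\mathcal T\cap[0,s-2]$, the event $B_s$ has probability $1/4$ if $s-2\in\mathcal T$, and $1/2$ otherwise. Given $X$, choose a parity class of indices $s\le m$ on which the $q_s$ sum to at least $V/2$. Conditioning successively along this class gives, for $0\le u\le1$,
$$\mathbb E[u^Z\mid X]\le\prod_{s\text{ in the class}}\Big(1-\frac{(1-u)q_s}4\Big)\le e^{-(1-u)V/8}.$$
By Jensen's inequality and (8), $\mathbb E\,u^Z\le(n3^{-m})^{(1-u)/(96\beta)}$. Therefore
$$\mathbb E\frac1{Z+1}=\int_0^1\mathbb E\,u^Z\,du\le\frac{96\beta}{m\ln3-\ln n}\le\frac{192\beta}{t-2\ln n}.$$
With (9), this proves (3) with the constant $\sqrt{768\beta}$, which is less than $40$ for $\beta=2$.

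Finally, $A=A(x(\tau))$ fixes $\operatorname{fvct}(x(\tau))$. So $x(\tau+t+1)-x(\tau+t)=(A^{t+1}-A^t)\Delta(x(\tau))$, which gives the bound on trajectories. ∎

### Proofs of Proposition III.3 and Theorem III.4, part 2

*The eigenvalue equation.* Fix a rational $q\in(1,2]$. In Example III.2, take a wide center and $W_k=q^kw_0$, where $w_0>0$ is chosen to make every $w_k=(W_k-W_{k-1})/2$ an integer. Then $w_{k+1}\le W_k/2$, as required.

We seek an eigenvector $v$ of $A$ that is constant on each level and vanishes on level $m$. Its restriction to the open-minded SCC $S$ is then an eigenvector of $A_S$. Let $F_k$ be the sum of its entries over levels $0,\dots,k$. Thus $v$ equals $F_0/W_0$ on level $0$ and $(F_k-F_{k-1})/(W_k-W_{k-1})$ on level $k\ge1$.

For $1\le k<m$, an agent of level $k$ has $(W_k+W_{k+1})/2$ neighbors, whose entries sum to $(F_k+F_{k+1})/2$. With $g(\xi)=\xi(\xi+1)/(\xi-1)$, the conditions for the eigenvalue $\mu$ are therefore
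$$\begin{gathered}F_{k+1}+F_k=\mu\,g(q)(F_k-F_{k-1})\qquad(1\le k<m),\\F_m=F_{m-1},\qquad F_m=\mu q^mF_0.\end{gathered}\tag{10}$$

Put $\xi=qe^\zeta$, $\xi'=(\xi+1)/(\xi-1)$ and $\mu(\zeta)=g(\xi)/g(q)$. Since $g(\xi')=g(\xi)$, the sequence
$$F_k=\xi^k-b\,\xi'^{\,k},\qquad b=\Big(\frac\xi{\xi'}\Big)^{m-1}\frac{\xi-1}{\xi'-1},$$
satisfies the recurrence in (10). It also has $F_m=F_{m-1}=\xi^{m-1}(\xi'-\xi)/(\xi'-1)$. The last condition of (10) becomes
$$e^{m\zeta}=H(\zeta)(1-b),\qquad H(\zeta)=\frac{\mu(\zeta)\,\xi(\xi'-1)}{\xi'-\xi}.\tag{11}$$

*Solving it.* Let $\phi$ be a real number such that $|\xi'|>|\xi|$ at $\zeta=\mathrm i\phi$. For instance, $\phi=0$ qualifies, since then $\xi'\ge3$. On a small closed disc about $\mathrm i\phi$ we have $1<|\xi|<|\xi'|$. There $H$ is analytic and nonzero, and $b\to0$ uniformly as $m\to\infty$. So, for large $m$, the function $H(1-b)$ has a continuous logarithm $L_m$ on the disc, bounded independently of $m$.

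Let $\phi_m\to\phi$ with $m\phi_m\in2\pi\mathbb Z$. For large $m$, the map $\zeta\mapsto\mathrm i\phi_m+L_m(\zeta)/m$ sends the disc into itself. By Brouwer's theorem it has a fixed point, which solves (11). The resulting vector is nonzero because $F_0=1-b\ne0$. Thus $A_S$ has an eigenvalue
$$\mu_m=\mu(\mathrm i\phi_m)+O(1/m).\tag{12}$$

*Proposition III.3.* Taking $\phi_m=\phi=0$ shows that $\rho_S\to1$ as $m\to\infty$, for each fixed $q$. Now fix $\omega\in\mathbb R$ and take $\phi=(q-1)\omega$. As $q\downarrow1$,
$$qe^{\mathrm i\phi}-1=(q-1)(1+\mathrm i\omega+o(1)).$$
Hence $|\xi'|\to\infty$, so $\phi$ qualifies for $q$ near $1$, and $\mu(\mathrm i\phi)\to1/(1+\mathrm i\omega)$. By (12), the point $1/(1+\mathrm i\omega)$ is a limit of numbers $\mu/\rho_S$. These points are dense in the circle.

*Theorem III.4, part 2.* Take $q=w_0=2$ and $m=\lfloor t/4\rfloor$. Then $n=2^{m+1}$, and $2\ln n\le t/2$ for large $t$. Here $\mu(\zeta)=1-\zeta/3+O(\zeta^2)$. With $\phi=0$ and $\phi_m=2\pi\lfloor\sqrt m\rfloor/m$, equation (12) gives
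$$\mu_m=1-\frac{2\pi\mathrm i}{3\sqrt m}+O(1/m).$$
Hence $|\mu_m|^t|1-\mu_m|\ge c/\sqrt t$ for an absolute constant $c>0$ and all large $t$.

Choose $i$ with $|v_i|=\|v\|_\infty$. Multiply $v$ by a small nonzero complex number so that $\mu_m^t(\mu_m-1)v_i$ is real. By (1), the trajectory starting at $z+\operatorname{Re}v$ has constant topology. Its limit is $z$, because $|\mu_m|\le\rho_S<1$. Thus $\Delta(x(0))=\operatorname{Re}v$, and
$$|x_i(t+1)-x_i(t)|=|\mu_m|^t|1-\mu_m|\,\|v\|_\infty\ge c\,\|\Delta(x(0))\|_\infty/\sqrt t.$$
The left side is positive, so $\Delta(x(0))\ne0$. ∎

### Proof of Theorem III.5

*Part 1.* We work in the final digraph, with the classes of Lemma II.2, and assume that an open-minded agent exists. The lowest and highest classes are then distinct and closed-minded. In particular, at least two agents are closed-minded.

We first claim that a nonempty set $U$ of open-minded agents has at least two neighbors outside $U$, unless $U$ lies in a class of size $|U|+1$.

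Suppose that $U$ meets several classes, and let $C$ be the lowest of them. If $C\not\subseteq U$, then $C$ contains a neighbor outside $U$. If $C\subseteq U$, then $C$ is not closed-minded, so it has a neighbor in a lower class. The highest class meeting $U$ supplies a second, different neighbor in the same way.

Suppose instead that $U$ lies in one class $C$. If $U=C$, then $U$ has a lower and a higher neighbor. If $|C\setminus U|\ge2$, then two neighbors lie in $C\setminus U$. This proves the claim.

Let $1-\delta$ be the spectral radius of the submatrix of $A$ on all open-minded agents. It equals the largest $\rho_S$ over open-minded SCCs. Take a corresponding nonnegative eigenvector $h$ with largest entry $1$, and extend it by zero. Then $Ah=(1-\delta)h$, so $u=\mathbf1-h$ satisfies
$$Au\le u+\delta\mathbf1.\tag{13}$$
Number the agents so that $0=u_1\le u_2\le\dots\le u_n$. The two closed-minded agents give $u_{n-1}=1$. Put $u_j=1$ for $j>n$, and let $s_0+1$ be the size of the class of agent $1$.

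We show that
$$u_{s+2}\le s\,u_s+(s+2)\delta\qquad(s\ge1,\ s\ne s_0).\tag{14}$$
We may assume $u_{s+2}>u_s+\delta$. Then $u_s<1$, so agents $1,\dots,s$ are open-minded. By the claim, some agent $a\le s$ has a neighbor numbered at least $s+2$. By (13),
$$\sum_{j\in\mathcal N_a}(u_j-u_a-\delta)\le0.$$
The terms of this sum are bounded below as follows.

- At most $s-1$ terms have $j\le s$ and $j\ne a$. Each is at least $-(u_s+\delta)$.
- The terms $j=a$ and, if present, $j=s+1$ are each at least $-\delta$.
- Each remaining term is at least $u_{s+2}-u_s-\delta>0$, and there is at least one.

Adding these bounds gives (14).

Now let $s=s_0\ge1$. Agent $1$ has $d_1\ge s+1$ neighbors, and at least $d_1-s$ of them have $u_j\ge u_{s+1}$. By (13), $u_{s+1}\le d_1\delta/(d_1-s)\le(s+1)\delta$. Applying (14) at $s+1$ gives
$$u_{s+2}\le u_{s+3}\le(s^2+3s+4)\delta\le8\,s!!\,\delta.\tag{15}$$

Put $b_s=u_{s+2}/s!!$ for $s\ge0$. By (14) and (15), we have $b_0\le b_1\le8\delta$ and
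$$b_s\le\max\Big\{8\delta,\ b_{s-2}+\frac{s+2}{s!!}\,\delta\Big\}\qquad(s\ge2).$$
The series $\frac42+\frac68+\frac8{48}+\cdots$ and $\frac53+\frac7{15}+\frac9{105}+\cdots$, which correspond to even and odd $s$, both have sum less than $3$. So $b_s\le11\delta$ for all $s$. Taking $s=n-3$ gives $1=u_{n-1}\le11\,(n-3)!!\,\delta$.

*Part 2.* Write $n=2m+w_0$ with $w_0\in\{0,1\}$. In Example III.2, take $w_1=\dots=w_m=1$ and a narrow center. For $1\le k<m$, an agent of level $k$ has $D_k=2k+1+w_0$ neighbors. Define a vector $u$ taking the value $u_k$ on level $k$, where
$$u_0=u_1=0,\qquad u_2=D_1,\qquad u_{k+1}=D_ku_k-2\sum_{j=1}^ku_j\quad(2\le k<m).$$
Then $Au=u$ on levels $2,\dots,m-1$, while $Au$ equals $1$ on level $1$ and $0$ on level $0$.

If $m=2$, then $u_m=n-1\ge(n-3)!!$. If $m\ge3$, then $u_3-u_2=(D_1-1)D_1$. Subtracting consecutive recurrences gives $u_{k+1}-u_k=D_{k-1}(u_k-u_{k-1})$ for $3\le k<m$. Hence $u_k$ is nondecreasing and, since $D_{m-2}=n-3$,
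$$u_m\ge(D_1-1)D_1D_2\cdots D_{m-2}\ge(n-3)!!.$$

The vector $h=u_m\mathbf1-u$ is nonnegative, vanishes on level $m$, and equals $u_m$ on levels $0$ and $1$. Its restriction $h_S$ to $S$ therefore satisfies $A_Sh_S\ge(1-1/u_m)h_S$. Multiplying by a positive left Perron eigenvector of $A_S$ gives $\rho_S\ge1-1/u_m$, which completes the proof. ∎
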